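\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\simp}{\Sigma_\triangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Worst Hypothesis Set for an Ensemble:\\ A Simplex, up to a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If an ensemble consists of the $s$ classifiers with the least validation error among $m$, then its validation error is optimistic. We ask which hypothesis set makes it most optimistic, in the limit of many validation examples. Equivalently, we ask which $m$ jointly Gaussian variables with variances at most one have the greatest expected sum of their $s$ largest values. For $s=1$, the answer is the regular simplex, by the recently proved simplex mean width conjecture. We show that for large $m$ and a fixed fraction $s/m\le 1/2$, the simplex is the exact and unique maximizer if $s/m$ is below a constant $\alpha_*\approx 0.356$, and is not a maximizer if $s/m$ is above it. Just above the threshold, the worst case is attained, to second order, by pairs of classifiers that disagree about 88\% of the time.
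\end{abstract}

\section{Introduction}
One way to build an ensemble is to validate $m$ hypothesis classifiers and keep the best $s$. The equally weighted Gibbs classifier for the ensemble has as its error rate the average error rate of those $s$ members. Bax and Kooti \cite{bax16} bound the gap between its out-of-sample and validation error rates. Their bound depends on the fraction $\alpha=s/m$, which measures selectivity, but not otherwise on $m$, which measures variety. In this paper, we ask which hypothesis set pays the highest price for selectivity, measured by the expected gap, and what that price is.

Two candidates suggest themselves. In a \emph{simplex} hypothesis set, each example is misclassified by a uniformly random half of the classifiers, so all classifiers disagree with each other equally often. In a \emph{paired} hypothesis set, each classifier has a partner that tends to be right when it is wrong. For $s=1$, a recent theorem of Mulgund \cite{mulgund26} shows that the simplex is worst. For $s=m/2$, exactly complementary pairs are worst, because the ensemble can take the lucky member of every pair.

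We show that the simplex stops being worst at a sharp threshold, $\alpha_*\approx 0.356$. So, for example, if we keep 1\%, 10\%, or a third of a large hypothesis set, then the simplex is the unique worst case, and the price is an explicit one-dimensional integral. If we keep 40\%, then a paired set is worse. Below the threshold, the result is exact for each sufficiently large $m$, and it compares the simplex with all covariance matrices, including singular ones. The proof rests on an expansion of the price as a sum over pairs of classifiers, with a remainder that is small relative to the distance from the simplex.

Section \ref{related} describes earlier work. Section \ref{gauss} reduces the question to one about Gaussian vectors. Section \ref{onepair} defines the threshold, and Section \ref{allpairs} proves the expansion. In Section \ref{worst}, we state and prove the main result. Section \ref{comps} compares prices, and Section \ref{discussion} discusses what remains open.

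\section{Related Work} \label{related}
PAC-Bayes bounds \cite{mcallester99}, Occam's hammer \cite{blanchard07}, and telescoping bounds \cite{bax16} all charge for selectivity through a term $\ln\frac{m}{s}$. They do not identify a worst hypothesis set. The threshold argument of Lai and Robbins \cite{lai76} bounds expected extremes under arbitrary dependence, and we use it to get the leading term of the price. That term is the same for simplex, paired, and independent classifiers, so it cannot answer our question. There are also estimates up to constant factors for sums of the largest coordinates of log-concave vectors \cite{latala19}, and sharp bounds on the bias of a single winner given the total variance \cite{viakhirev26}.

The closest work concerns $s=1$. The simplex mean width conjecture (see \cite{klz17}) says that the regular simplex maximizes the expected maximum of $m$ standard Gaussian variables. Sun, Hu, and Lan \cite{sun20} proved it for $m=4$. Mulgund \cite{mulgund26} proved it for all $m$ and then strengthened it to stochastic domination \cite{mulgund26b}. The equality cases are in \cite{mulgund26,su26}. The proof in \cite{mulgund26} applies a product inequality to the event that all coordinates are below a level. The event that fewer than $s$ coordinates are above a level is not a product for $s>1$, and our proof does not use these results.

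Averages of the top $s$ Gaussian scores also appear in genetics, as selection differentials. Burrows \cite{burrows72} gave the finite-population correction for independent scores. Hill \cite{hill76} and Rawlings \cite{rawlings76} studied scores that are correlated within families.

Our starting point is Gaussian interpolation, as in Slepian's inequality \cite{slepian62} and in normal comparison inequalities for maxima and order statistics \cite{lishao02,debicki17}. Zhang \cite{zhang26} measures the effect of dependence on the Simes test against a sum of single-pair effects. Bounding each pair separately is not enough here, because the sum over pairs has large terms of both signs. We bound the sum as a quadratic form.

\section{Validation in the Gaussian Limit} \label{gauss}
Fix $m$ classifiers before drawing any validation data. Give each one $n$ validation examples from a common i.i.d.\ pool, with any fixed pattern of overlap. Let $p_i$ and $p_i^*$ be the validation and out-of-sample error rates of classifier $i$. Let $S$ be a data-dependent set of $s$ classifiers, with $0<s<m$, and let $E_S$ denote the average over $S$.

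Let $T(x)$ be the sum of the $s$ largest coordinates of $x\in\mathbb{R}^m$. For $X\sim N(0,\Sigma)$, define
$$F(\Sigma)=\E T(X),\qquad \Pi(m,s)=\frac1s\max\{F(\Sigma):\Sigma\succeq0,\ \Sigma_{ii}\le1\}.$$
Call $\Pi(m,s)$ the price. For any sequence of problems with $m$ and $s$ fixed,
\be \limsup_{n\to\infty}\,2\sqrt n\ \E\left[E_Sp_i^*-E_Sp_i\right]\le\Pi(m,s). \label{clt}\ee
To see this, note that the gap is at most $T(p^*-p)/s$. The vector $2\sqrt n(p^*-p)$ has variances at most one, and it is a sum of independent centered vectors with entries at most $2/\sqrt n$ in absolute value. Along any subsequence on which its covariance converges, it is asymptotically Gaussian. Expectations of $T$ converge too, since $T$ is Lipschitz and second moments are bounded.

Inequality \ref{clt} is tight whenever a maximizing $\Sigma$ is the covariance of a vector of unbiased signs. Let the input be that vector, let the label be $+1$, and let classifier $i$ output coordinate $i$. Share the validation data, and select the least validation error rates. For even $m$, the simplex hypothesis set is of this form, with covariance
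$$\simp=\frac{mI-J}{m-1},\qquad J=\one\one^\top.$$

Since the $s$ largest and $m-s$ smallest coordinates have a total with mean zero, $F$ is the same for $s$ and $m-s$. So assume that $\eta\le\alpha\le\frac12$, for a fixed $\eta>0$. Positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $\eta$. In estimates, $m$ is large in terms of $\eta$. Let $L=\ln m$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define $z\ge0$ by $1-\Phi(z)=\alpha$.

\subsection{The Price for the Simplex}
For a correlation matrix $\Sigma$, follow \cite{mulgund26} and set
$$R=\left(1-\tfrac1m\right)\Sigma+\tfrac1mJ,\qquad \Delta=R-I=\left(1-\tfrac1m\right)(\Sigma-\simp).$$
Adding the same centered variable to all coordinates does not change $\E T$. So
\be F(R)=\sqrt{1-1/m}\;F(\Sigma), \label{rescale}\ee
and the simplex becomes $R=I$. Call a correlation matrix $R$ \emph{admissible} if $R\succeq J/m$, as it is here. For admissible $R$, let
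$$d=\|\Delta\|_F,\qquad \sigma=\one^\top\Delta\one=\one^\top(R-J/m)\one\ge0,\qquad \cE=d^2+\sigma.$$

For independent coordinates, $X_i$ is selected if it exceeds the $s$th largest of the others. The upper tail probability $U$ of that order statistic has the $\mathrm{Beta}(s,m-s)$ distribution, with mean $\alpha$ and variance $\alpha(1-\alpha)/(m+1)$. So $F(I)=m\E f(U)$, where $f(u)=\phi(\Phi^{-1}(1-u))$. Since $f''=-1/f$ and $\E|U-\alpha|^3=O(m^{-3/2})$, Taylor's theorem gives the classical correction \cite{burrows72}:
\be F(I)=m\phi(z)-\frac{\alpha(1-\alpha)}{2\phi(z)}+O(m^{-1/2}). \label{iid}\ee
Hence the price for the simplex is
\be \Pi_\triangle(m,s)=\sqrt{\frac m{m-1}}\,\frac{\E f(U)}{\alpha}
=\frac{\phi(z)}\alpha-\frac{\alpha(1-\alpha)-\phi(z)^2}{2\alpha\phi(z)\,m}+O(m^{-3/2}). \label{simprice}\ee

\subsection{A First Bound for All Hypothesis Sets}
Let $X\sim N(0,R)$ for any correlation matrix $R$, let $S$ index its $s$ largest coordinates, and let $\xi_i=1\{X_i>z\}-1\{i\in S\}$. Then
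$$\sum_i(X_i-z)_+-\sum_{i\in S}(X_i-z)=\sum_i|\xi_i|\,|X_i-z|.$$
Take expectations:
\be G:=m\phi(z)-F(R)=\E\sum_i|\xi_i|\,|X_i-z|\ge0. \label{deficit}\ee
Let $K=\sum_i\xi_i=\#\{i:X_i>z\}-s$. Splitting the indices according to whether $|X_i-z|>\lambda$ gives $\E|K|\le G/\lambda+m\lambda$ for every $\lambda>0$. So $\E|K|\le2\sqrt{mG}$.

Gaussian integration by parts gives
\be \E\Big[K\sum_jX_j\Big]=\phi(z)\,\one^\top R\one,\qquad \E\Big[K\sum_j(X_j^2-1)\Big]=z\phi(z)\|R\|_F^2. \label{tests}\ee
The two sums have variances $\one^\top R\one$ and $2\|R\|_F^2$. Suppose $R$ is admissible, and let $H$ be either sum divided by its standard deviation. As a Gaussian polynomial of degree at most two, it has $\prob{|H|>u}\le Ce^{-cu}$. Truncate $H$ at $CL$ and use $|K|\le m$ to get $\E[KH]\le CL\sqrt{mG}+1$. Comparing with Equation \ref{tests},
\be \cE\le C(L^2mG+1)\qquad\hbox{if }\alpha\le\tfrac12-\eta. \label{apriori}\ee
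By Equation \ref{iid}, any $R$ that does as well as the simplex has $G=O(1)$, and so $\cE=O(mL^2)$.

\section{The Effect of One Pair} \label{onepair}
Two standard normal variables with correlation $r$ have density
$$\phi_2(t;r)=\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}$$
at $(t,t)$. For $-1\le\rho\le1$, define
\be g_z(\rho)=\int_0^\rho\left(\frac{e^{z^2r/(1+r)}}{\sqrt{1-r^2}}-1\right)dr,\qquad\hbox{so that}\qquad \int_0^\rho\phi_2(z;r)\,dr=\phi(z)^2\left(\rho+g_z(\rho)\right). \label{gdef}\ee
The last integral is the covariance between the events that the two variables exceed $z$, and $g_z$ measures its nonlinear part. The ratio $g_z(\rho)/\rho^2$ is jointly continuous, with value $z^2/2$ at $\rho=0$. Define the threshold by
\be z_*=\min\{z\ge0:\ g_z\ge0\hbox{ on }[-1,0]\},\qquad \alpha_*=1-\Phi(z_*). \label{threshold}\ee

For $\rho\ge0$, we have $g_z(\rho)\ge z^2\rho^2/4$. For $0<y\le1$,
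\be g_z(-y)=\int_0^y\left(1-e^{\ell(x)}\right)dx,\qquad \ell(x)=-\frac{z^2x}{1-x}-\frac12\ln(1-x^2),\qquad \ell'(x)=\frac{x(1-x)-z^2(1+x)}{(1-x)^2(1+x)}. \label{ell}\ee
So $g_z(-y)$ is strictly increasing in $z$. If $z\ge\sqrt2-1$, then $\ell'\le0$, and $g_z\ge0$. On the other hand, $g_0(-1)=1-\pi/2<0$. So $0<z_*\le\sqrt2-1$, and $\frac13<\alpha_*<\frac12$. Numerically, $z_*\approx0.370$ and $\alpha_*\approx0.356$.

If $\alpha\le\alpha_*-\eta$, then replacing $z_*$ by $z$ increases the integrand in Equation \ref{ell} everywhere, and by at least $cx$ on $[0,\frac12]$. Therefore
\be g_z(\rho)\ge c\rho^2\hbox{ on }[-1,1]\qquad\hbox{if }\alpha\le\alpha_*-\eta. \label{coercive}\ee

\section{Adding Up the Pairs} \label{allpairs}
Now we prove that for $\eta\le\alpha\le\frac12$ and every admissible $R$ with $\cE\le m^{1.02}$,
\be F(I)-F(R)=\frac{\phi(z)}{2m}\Big[\sigma+\sum_{i\ne j}g_z(\Delta_{ij})\Big]+O\!\left(\cE\,m^{-1.02}\right). \label{expansion}\ee
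Sums over $i\neq j$ are over ordered pairs. We use the parameters
$$w=m^{-0.2},\qquad h_0=m^{-0.92},\qquad \theta_0=m^{-0.03},\qquad W=[z-w,z+w],\qquad \cD=\sqrt\cE+\cE.$$
Call a quantity \emph{negligible} if it decays faster than every power of $m$, uniformly over the other parameters.

\subsection{Interpolation}
For $x\in\mathbb{R}^m$ and $0<h\le1$, let $y=\sqrt{1-h^2}\,x$. Consider $y+hZ$, with $Z\sim N(0,I)$. Coordinate $i$ has upper tail probability and density
$$q_i(t)=\Phi\left(\frac{y_i-t}h\right),\qquad b_i(t)=\frac1h\,\phi\left(\frac{y_i-t}h\right).$$
Let $N(t)$ count the coordinates above $t$. Let $N_i(t)$ omit coordinate $i$ from the count, and let $N_{ij}(t)$ omit $i$ and $j$. Probabilities for these counts are over $Z$, with $x$ fixed. Let
$$\mu(t)=\sum_iq_i,\qquad V(t)=\sum_iq_i(1-q_i),\qquad B(t)=\sum_ib_i=-\mu'(t).$$

The derivative of $\E T(y+hZ)$ in $y_i$ is the probability that $i$ is selected: $\int b_i\prob{N_i\le s-1}dt$. For $j\ne i$, its derivative in $y_j$ is $-\int b_ib_j\prob{N_{ij}=s-1}dt$. Define
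$$\Psi_h(x)=\sum_{i\ne j}\Delta_{ij}\int b_ib_j\prob{N_{ij}=s-1}dt.$$
The diagonal of $\Delta$ is zero, so the Gaussian interpolation formula gives, for $0<\tau<1$,
\be \frac d{d\tau}F(I+\tau\Delta)=-\frac12\,\E\Psi_h(X). \label{interp}\ee
Here $h$ and the centered Gaussian vector $X$, independent of $Z$, may be chosen in any way that gives $\sqrt{1-h^2}X+hZ$ covariance $I+\tau\Delta$. For any such choice, $\E[b_i(t)b_j(t)]=\phi_2(t;\tau\Delta_{ij})$.

We will compare $\Psi_h$ with a quadratic form. Let
$$Q(x)=\sum_{i\ne j}\Delta_{ij}b_i(z)b_j(z),\qquad r_h(x)=\Psi_h(x)-\frac{Q(x)}{m\phi(z)}.$$
By Equation \ref{gdef}, $\frac12\int_0^1\E Q\,d\tau/(m\phi(z))$ is exactly the main term in Equation \ref{expansion}. So we need to show that
\be \int_0^1\E r_h(X)\,d\tau=O(\cE m^{-1.02}). \label{goal}\ee
We will often use the crude bounds $\sum_{i,j}|\Delta_{ij}|\le md$ and $\int b_ib_j\,dt\le1/h$.

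\subsection{Two Estimates}
For a function of $X$, let $\|\cdot\|$ denote either its $L^1$ norm under $N(0,R)$ or its $L^2$ norm under $N(0,I)$. Each statement about $\|\cdot\|$ holds for both. For bounded $A:\mathbb{R}\to\mathbb{C}$, let $|A|_*^2=\int|A(x)|^2e^{-x^2/4}dx$. Appendix \ref{quad} proves that
\be \Big\|\sum_{i\ne j}\Delta_{ij}A(X_i)\tilde A(X_j)\Big\|\le C\cD\,|A|_*|\tilde A|_*. \label{qf}\ee
Appendix \ref{reg} proves that for each $h$, under either distribution, the following hold except with negligible probability:
\begin{align}
&\mu(z-w)\ge s+cmw\quad\hbox{and}\quad\mu(z+w)\le s-cmw, \label{r1}\\
&|B(t)-m\phi(z)|\le2mw/h^2\quad\hbox{for all }t\in W, \label{r2}\\
&B(t)\ge cm\quad\hbox{and}\quad V(t)\ge cmh\quad\hbox{for all }t\in W,\hbox{ if }h\ge h_0. \label{r3}
\end{align}

\subsection{Bounding the Remainder}
We claim that
\be \|r_h\|\le C\cD L^2m^{-1.03}h^{-2}\qquad\hbox{for }h_0\le h\le1. \label{rem}\ee
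Since $|r_h|\le Cdm^3$ always, the exceptional event contributes $d$ times a negligible amount. So fix $x$ that satisfies Inequalities \ref{r1} to \ref{r3}. Then $V\ge cm^{0.08}$ on $W$. Let
$$W'=\{t\in W:\ |\mu(t)-s|\le L\sqrt{V(t)}\}.$$
For $t\notin W'$, $\prob{|N(t)-s|\le1}$ is negligible. This follows from Hoeffding's inequality and the monotonicity of $\mu$ if $t\notin W$, and from Bernstein's inequality if $t\in W$. Also, since $-\mu'\ge cm$ on $W$ and $0\le\mu\le m$,
\be \int_{W'}\frac{dt}{\sqrt{V(t)}}\le\int_W\frac{2L\,dt}{1+|\mu(t)-s|}\le\frac{CL^2}m. \label{mass}\ee

Let $\chi_k=1+q_k(t)(e^{\ii\theta}-1)$. For $|\theta|\le\pi$, a product of all but at most two of the $\chi_k$ has modulus at most $Ce^{-cV\theta^2}$. This is negligible if $t\in W$ and $|\theta|>\theta_0$. On $W'\times[-\theta_0,\theta_0]$, define a complex measure
$$d\nu=\frac1{2\pi}e^{-\ii\theta(s-1)}\prod_{k=1}^m\chi_k\ d\theta\,dt.$$
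By Inequality \ref{mass}, its total variation is at most $CL^2/m$. For $t\in W$ and $|\theta|\le\theta_0$, let
$$A_{t,\theta}(x_i)=\frac{b_i(t)}{\chi_i},\qquad Q_{t,\theta}=\sum_{i\ne j}\Delta_{ij}A_{t,\theta}(x_i)A_{t,\theta}(x_j).$$
Note that $Q_{z,0}=Q$. Fourier inversion for $N_{ij}$ gives
\be \Psi_h=\int Q_{t,\theta}\,d\nu+d\cdot(\hbox{negligible}). \label{fourier}\ee

To find the total mass $\nu_0=\int d\nu$, observe that $\sum_ib_i\prob{N_i=s-1}$ is the density of the $s$th largest coordinate of $y+hZ$. It integrates to one. The same truncations and Fourier inversion give
$$1=\int\sum_i\frac{b_i}{\chi_i}\,d\nu+(\hbox{negligible}).$$
By Inequality \ref{r2}, the integrand is within $Cm(\theta_0+w/h^2)$ of $m\phi(z)$. Combine this with the bound on total variation:
\be \left|\nu_0-\frac1{m\phi(z)}\right|\le\frac{CL^2}m\left(\theta_0+\min\left(1,\frac w{h^2}\right)\right)\le\frac{CL^2\theta_0}{mh}. \label{nuzero}\ee
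The last step uses $\min(1,w/h^2)\le\sqrt w/h$ and $\sqrt w\le\theta_0$. Let $\omega$ be the supremum of $|Q_{t,\theta}-Q|$ over $W\times[-\theta_0,\theta_0]$. By Equation \ref{fourier} and Inequality \ref{nuzero},
\be |r_h|\le\frac{CL^2}m\left(\omega+\frac{\theta_0}h|Q|\right)+d\cdot(\hbox{negligible}). \label{pathwise}\ee

It remains to take norms. Since $|\chi_i|\ge\frac12$, direct differentiation and integration give
$$|A_{t,\theta}|_*+|\partial_\theta A_{t,\theta}|_*\le Ch^{-1/2},\qquad |\partial_tA_{t,\theta}|_*+|\partial_t\partial_\theta A_{t,\theta}|_*\le Ch^{-3/2}.$$
(For $h\le\frac12$, substitute $u=(\sqrt{1-h^2}\,x-t)/h$. For $h>\frac12$, the functions are bounded by a constant.) By Inequality \ref{qf}, for all $0<h\le1$, the norms of $Q_{t,\theta}$ and $\partial_\theta Q_{t,\theta}$ are at most $C\cD/h$, and the norms of $\partial_tQ_{t,\theta}$ and $\partial_t\partial_\theta Q_{t,\theta}$ are at most $C\cD/h^2$. Integrating over $t\in W$ and $|\theta|\le\theta_0$,
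$$\omega\le\int|\partial_tQ_{t,0}|\,dt+\int|\partial_\theta Q_{z,\theta}|\,d\theta+\iint|\partial_t\partial_\theta Q_{t,\theta}|\,dt\,d\theta.$$
So $\|\omega\|\le C\cD\theta_0/h^2$. Substituting into Inequality \ref{pathwise} proves Inequality \ref{rem}.

\subsection{Far from the Simplex}
Suppose $d\ge0.1$, so that $\cD\le11\cE$. In Equation \ref{interp}, use $h^2=1-\tau$ and $X\sim N(0,R)$. Then $|d\tau|=2h\,dh$. By Inequality \ref{rem}, the range $h\ge h_0$ contributes $O(\cD L^3m^{-1.03})$ to Equation \ref{goal}.

For $h<h_0$, we bound the two terms of $r_h$ separately. Since $\E|Q|\le C\cD/h$, the quadratic form contributes $O(\cD h_0/m)$. In $\E\Psi_h$, the integrals over $t\notin W$ contribute $d/h$ times a negligible amount, by Inequality \ref{r1} and Hoeffding's inequality. For $t\in W$, bound $\prob{N_{ij}=s-1}$ by one. The density $\phi_2(t;\tau\Delta_{ij})$ is at most one if $|\Delta_{ij}|\le\frac12$. There are at most $4d^2$ other pairs, and for them the density is at most $1/h$. So the integrals over $W$ contribute at most $Cw(md+d^2/h)$, and
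$$\int_0^{h_0}w\left(md+\frac{d^2}h\right)h\,dh\le d\,m^{-1.04}+d^2m^{-1.12}.$$
This proves Equation \ref{goal} for $d\ge0.1$.

\subsection{Near the Simplex}
Suppose $d<0.1$. Now $\cD$ may be much larger than $\cE$, so we use symmetry to gain another factor of $d$. In Equation \ref{interp}, use $h^2=\frac12$ and $X\sim N(0,I+2\tau\Delta)$. The chi-square divergence of this distribution from $N(0,I)$ is
$$\det(I-4\tau^2\Delta^2)^{-1/2}-1\le Cd^2.$$
Let $\E_I$ be expectation under $N(0,I)$. By Cauchy--Schwarz and the $L^2$ version of Inequality \ref{rem},
$$|\E r_h-\E_Ir_h|\le Cd\cD L^2m^{-1.03}\le C\cE L^2m^{-1.03}.$$

The function $r_h$ is linear in $\Delta$, and under $N(0,I)$ all pairs of indices are alike. So $\E_Ir_h=a\sigma$, for a number $a$ that does not depend on $\Delta$. To bound $a$, apply Inequality \ref{rem} with $\Delta=(J-I)/(m(m-1))$. This choice is admissible, with $\sigma=1$ and $\cE\le2$. So $|a|\le CL^2m^{-1.03}$. Since $\sigma\le\cE$, this proves Equation \ref{goal} for $d<0.1$, and completes the proof of Equation \ref{expansion}.

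\section{The Worst Hypothesis Set} \label{worst}
We can now prove the main result. Recall that $\alpha=s/m$, that Equation \ref{threshold} defines $\alpha_*$, and that Equation \ref{simprice} gives $\Pi_\triangle$.

\medskip
\noindent\textbf{Theorem.} \emph{For each $\eta>0$, there are $c>0$ and $m_0$ such that (a) and (b) hold for all $m\ge m_0$.}
\begin{itemize}
\item[(a)] \emph{If $\eta\le\alpha\le\alpha_*-\eta$, then $\Pi(m,s)=\Pi_\triangle(m,s)$, and $\simp$ is the only maximizer. Moreover, every correlation matrix $\Sigma$ satisfies}
\be F(\Sigma)\le F(\simp)-c\min\left(\frac{\|\Sigma-\simp\|_F^2}m,\,1\right). \label{stable}\ee
\item[(b)] \emph{If $\alpha_*+\eta\le\alpha\le\frac12$, then a paired hypothesis set has $F(\Sigma)\ge F(\simp)+c$.}
\item[(c)] \emph{There is $\alpha_1>\alpha_*$ such that for fixed $\alpha\in(\alpha_*,\alpha_1)$, as $m\to\infty$,
$$\Pi(m,s)=\Pi_\triangle(m,s)+\frac{\phi(z)\beta}{2\alpha m}+o\left(\frac1m\right),\qquad \beta=-\min_\rho g_z(\rho)>0.$$
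Paired hypothesis sets attain this expansion.}
\end{itemize}
\medskip

To prove (a), let $\Sigma$ be a correlation matrix, and form $R$. If $\cE>m^{1.02}$, then Inequality \ref{apriori} gives $G\ge cm^{0.02}/L^2$. So $F(R)\le F(I)-1$ for large $m$, by Equation \ref{iid}. Otherwise, Equation \ref{expansion} and Inequality \ref{coercive} give
$$F(I)-F(R)\ge\frac{c\,\cE}m-\frac{C\cE}{m^{1.02}}\ge\frac{c\,\cE}{2m}.$$
In both cases, Equation \ref{rescale} gives Inequality \ref{stable}. If some variances in $\Sigma$ are less than one, then raise them to one by adding independent noise. This does not decrease $F$, because $T$ is convex. The new matrix $\Sigma'$ has $\one^\top\Sigma'\one>0$, so it is not $\simp$, and $F(\Sigma)\le F(\Sigma')<F(\simp)$.

To prove (b), first let $m$ be even, and group the classifiers into pairs. Fix an integer $0\le k\le m/4$. For each example, choose at random $k$ pairs with both members wrong and $k$ other pairs with both members right. In each remaining pair, choose one member at random to be wrong. All error rates are $\frac12$. Partners have error correlation $8k/m-1$, which can be set within $O(1/m)$ of any target $\rho\in[-1,0]$. Exactly half the classifiers err on each example, so $\Sigma\one=0$. By symmetry, all other correlations are $O(1/m)$. For odd $m$, use this construction for $m-1$ classifiers, and add one that errs independently with probability $\frac12$.

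In either case, $\sigma\le1$ and $\cE=O(m)$. Since $g_z(r)=O(r^2)$, non-partners contribute $O(1)$ to the sum in Equation \ref{expansion}. So, uniformly in $\alpha$,
\be F(\Sigma)-F(\simp)=-\frac{\phi(z)}2g_z(\rho)+o(1). \label{paired}\ee
Choose $\rho<0$ so that $g_z(\rho)<0$ at $\alpha=\alpha_*+\eta$. Increasing $\alpha$ to $\frac12$ only decreases $g_z(\rho)$, so this proves (b).

Equation \ref{paired}, with $\rho$ minimizing $g_z$, also gives the lower bound in (c). Appendix \ref{above} proves the upper bound. As $\alpha$ decreases to $\alpha_*$, the minimizing $\rho$ tends to a value that is numerically about $-0.755$. So strongly opposed pairs appear as soon as the threshold is crossed, with rate of disagreement $(1-\rho)/2\approx0.88$.

\section{Comparing Prices} \label{comps}
The table compares Equation \ref{simprice} with $\sqrt{2\ln(1/\alpha)}$, which is the ``ideal'' range of \cite{bax16} without its confidence term. Both are in units of $1/(2\sqrt n)$.

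\begin{center}
\begin{tabular}{ccc}
$\alpha$ & $\sqrt{2\ln(1/\alpha)}$ & $\Pi(m,s)$, up to $O(m^{-3/2})$\\ \hline
$0.01$ & $3.035$ & $2.665-17.2/m$\\
$0.10$ & $2.146$ & $1.755-1.69/m$\\
$0.25$ & $1.665$ & $1.271-0.54/m$\\
$1/3$ & $1.482$ & $1.091-0.37/m$
\end{tabular}
\end{center}

So variety has a small price in the worst case. At these fixed fractions, a hypothesis set of size $m$ pays less than an arbitrarily rich one, by an amount of order $1/m$.

In fact, among fractions $0<\alpha<1$, variety is exactly free only at $\alpha=\frac12$. By Inequality \ref{deficit} and Equation \ref{simprice}, $\Pi(m,s)$ is at most $\phi(z)/\alpha$ and tends to it. Equality at any finite $m$ requires $G=0$, and so $K=0$ almost surely. Then Equation \ref{tests} forces $z=0$. At $z=0$, complementary pairs have $G=0$, so $\Pi(m,m/2)=\sqrt{2/\pi}$ for every even $m$.

\section{Discussion} \label{discussion}
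The theorem has a geometric form. For unit vectors $v_1,\ldots,v_m$ in $\mathbb{R}^m$ with Gram matrix $\Sigma$, $F(\Sigma)$ is proportional to the mean width of the convex hull of the sums $\sum_{i\in S}v_i$ with $|S|=s$. For a fixed fraction $s/m$ and large $m$, the centered regular simplex uniquely maximizes this mean width if $s/m$ is outside $[\alpha_*,1-\alpha_*]$. It is not a maximizer if $s/m$ is strictly inside.

Our results concern the expected gap, with $n\to\infty$ taken first. They assume that the classifiers are fixed before the validation data are drawn. So they do not replace the finite-sample bounds of \cite{bax16}, which also allow one classifier to be trained on another's validation data.

We have not tried to make $m_0$ small, and the proof does not cover $s\ge2$ with $s/m\to0$. It would be interesting to know whether the simplex is worst for all $m$ and all $s\le m/3$. We also leave open the exact maximizer for $\alpha_*\le\alpha<\frac12$. In that range, Equation \ref{expansion} reduces the second-order term of the price to an energy minimization problem for points on a sphere, and part (c) solves that problem only near $\alpha_*$.

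\begin{thebibliography}{99}
\bibitem{bax16} E.~Bax and F.~Kooti. Ensemble validation: Selectivity has a price, but variety is free. arXiv:1610.01234.
\bibitem{mulgund26} A.~Mulgund. Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.
\bibitem{mcallester99} D.~McAllester. PAC-Bayesian model averaging. \emph{COLT}, 1999.
\bibitem{blanchard07} G.~Blanchard and F.~Fleuret. Occam's hammer. \emph{COLT}, 2007. arXiv:math/0608713.
\bibitem{lai76} T.~L. Lai and H.~Robbins. Maximally dependent random variables. \emph{Proceedings of the National Academy of Sciences}, 73, 1976.
\bibitem{latala19} R.~Lata{\l}a and M.~Strzelecka. Two-sided estimates for order statistics of log-concave random vectors. arXiv:1901.01587.
\bibitem{viakhirev26} I.~Viakhirev, K.~Borodin, and G.~Mkrtchian. Sharp bounds on the winner's bias under independent and nonnegatively correlated noise. arXiv:2610.31948, 2026.
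\bibitem{klz17} Z.~Kabluchko, A.~E. Litvak, and D.~Zaporozhets. Mean width of regular polytopes and expected maxima of correlated Gaussian variables. arXiv:1511.08479.
\bibitem{sun20} W.~Sun, Z.-C. Hu, and G.~Lan. The 4-D Gaussian random vector maximum conjecture and the 3-D simplex mean width conjecture. arXiv:2008.04827.
\bibitem{mulgund26b} A.~Mulgund. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452, 2026.
\bibitem{su26} M.~Su, K.~Yang, H.~Xu, and C.-L. I. The equality cases of the weak simplex conjecture. arXiv:2608.19093, 2026.
\bibitem{burrows72} P.~M. Burrows. Expected selection differentials for directional selection. \emph{Biometrics}, 28, 1972.
\bibitem{hill76} W.~G. Hill. Order statistics of correlated variables and implications in genetic selection programmes. \emph{Biometrics}, 32, 1976.
\bibitem{rawlings76} J.~O. Rawlings. Order statistics for a special class of unequally correlated multinormal variates. \emph{Biometrics}, 32, 1976.
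\bibitem{slepian62} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41, 1962.
\bibitem{lishao02} W.~V. Li and Q.-M. Shao. A normal comparison inequality and its applications. \emph{Probability Theory and Related Fields}, 122, 2002.
\bibitem{debicki17} K.~D\c{e}bicki, E.~Hashorva, L.~Ji, and C.~Ling. Comparison inequalities for order statistics of Gaussian arrays. \emph{ALEA}, 14, 2017.
\bibitem{zhang26} X.~Zhang. Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513, 2026.
\bibitem{cdp15} W.-K. Chen, N.~Dafnis, and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics}, 280, 2015.
\end{thebibliography}

\appendix
\subsection{How to Bound the Quadratic Forms} \label{quad}
We prove Inequality \ref{qf}. By bilinearity and polarization, we may assume that $A=\tilde A$ is real and $|A|_*=1$. Let $a=\E A(X_1)$, $A_0=A-a$, and $v_i=A_0(X_i)$. Then $|a|\le C$ and $|A_0|_*\le C$. The form equals
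$$a^2\sigma+2a\,\one^\top\Delta v+v^\top\Delta v.$$
Since $\Delta\one=(R-J/m)\one$ and $0\preceq R-J/m\preceq(1+d)I$, we have $|\Delta\one|^2\le(1+d)\sigma$.

Under $N(0,I)$, the $v_i$ are independent and centered. The last two terms have second moments at most $C(1+d)\sigma$ and $Cd^2$. This proves the $L^2$ version.

Under $N(0,R)$, let $\Gamma=\E vv^\top$. Expanding $A_0$ in Hermite polynomials shows that $|\Gamma_{ij}|\le C|R_{ij}|$. So $\Gamma$ is a bounded multiple of $I$ plus a matrix with Frobenius norm at most $Cd$. In particular,
$$\E|\one^\top\Delta v|\le C(1+d)\sqrt\sigma\le C\cD.$$

For $v^\top\Delta v$, first remove the large correlations. Let $\kappa>0$ be a small absolute constant. At most $d^2/\kappa^2$ rows of $\Delta$ have an entry larger than $\kappa$ in absolute value. Set those rows and the matching columns to zero, to form $\Delta'$. Then $M=\Delta-\Delta'$ has rank at most $2d^2/\kappa^2$ and Frobenius norm at most $d$. So $|M|=(M^2)^{1/2}$ has trace at most $Cd^2$, and
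$$\E|v^\top Mv|\le\tr(|M|\Gamma)\le C\tr|M|+Cd\|M\|_F\le Cd^2.$$

For $\Delta'$, we need a bound on mixed moments. Consider $\E\prod_af_a(X_a)$ for at most four distinct indices, with each $f_a$ equal to $A_0$ or $A_0^2$, as a function of the correlations among those indices. If $\kappa$ is small, then for complex correlations of modulus less than $3\kappa$, the formula for the Gaussian density is holomorphic and has modulus at most $Ce^{-|x|^2/4}$. So the moment is holomorphic and bounded by $C$ there.

If $f_a=A_0$, then the moment vanishes when all correlations involving $a$ are zero. So every monomial in its Taylor series includes one of those correlations. View correlations as edges. By Cauchy's estimates, for correlations at most $\kappa$ in absolute value, the moment has absolute value at most
$$C\sum_{H}\prod_{\{a,b\}\in H}|R_{ab}|,$$
where $H$ ranges over the minimal edge sets that touch every $a$ with $f_a=A_0$.

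Let $P_{ij}=|\Delta'_{ij}|$. Then $\tr P^k\le d^k$ for $k\ge2$. Also, for each $i$,
$$\sum_jP_{ij}^2\le(R^2)_{ii}-1\le\|R\|_{\mathrm{op}}-1\le d.$$
Expand $\E(v^\top\Delta'v)^2=\sum\Delta'_{ij}\Delta'_{kl}\E[v_iv_jv_kv_l]$, and group the terms by their number of distinct indices.
\begin{itemize}
\item Terms with two distinct indices contribute at most $Cd^2$.
\item Terms with three contribute at most $C\sum P_{ij}P_{ik}(P_{jk}+P_{ij}P_{ik})\le Cd^3$.
\item For four, the minimal edge sets are perfect matchings and three-edge stars. Up to a constant factor, a matching contributes at most $d^4$ or $\tr P^4\le d^4$, and a star contributes at most $\sum P_{ij}^2P_{ik}P_{kl}P_{li}\le d\tr P^3\le d^4$.
\end{itemize}
So $\E|v^\top\Delta'v|\le C(d+d^2)$, which proves the $L^1$ version.

\subsection{Counting Coordinates Near the Selection Threshold} \label{reg}
We prove Inequalities \ref{r1} to \ref{r3} for any correlation matrix $R$ with $\|R-I\|_F\le m^{0.51}$, including $R=I$. We use a theorem of Chen, Dafnis, and Paouris \cite{cdp15}: if a centered Gaussian vector has correlation matrix at most $\lambda I$ in the semidefinite order, then for nonnegative measurable $f_i$,
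$$\E\prod_if_i(X_i)\le\prod_i\left(\E f_i(X_i)^\lambda\right)^{1/\lambda}.$$
Applied to exponentials, it shows that Chernoff bounds for sums of functions of independent coordinates remain valid, with their exponents divided by $\lambda$.

Take $\lambda=2m^{0.51}$. Each $q_i(t)$ lies in $[0,1]$ and has mean $1-\Phi(t)$. So Inequality \ref{r1} fails with probability at most $2e^{-cmw^2/\lambda}$, which is negligible. Each $b_i(z)$ lies in $[0,1/h]$ and has mean $\phi(z)$. So $|B(z)-m\phi(z)|\le mw/h$, except with negligible probability. Since $|b_i'(t)|\le h^{-2}$, this gives Inequality \ref{r2}.

Inequality \ref{r3} concerns much shorter intervals, so we first remove the large eigenvalues. Let $\Lambda=m^{0.05}$. Write $X=X'+X''$, where $X''$ is the projection of $X$ on the eigenvectors of $R$ with eigenvalues above $\Lambda$. The two parts are independent. Each such eigenvalue $\lambda_k$ is at most $4(\lambda_k-1)^2/\Lambda$, so $\E|X''|^2\le4m^{0.97}$. The length $|X''|$ is a Lipschitz function of a standard Gaussian vector, with squared Lipschitz constant at most $2m^{0.51}$. By Gaussian concentration, $|X''|^2\le m/4$ except with negligible probability.

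Condition on such an $X''$. At least $m/2$ indices have $|X''_i|\le1$ and $\mathrm{Var}\,X_i'\ge\frac12$. On those indices, $X'$ has correlation matrix at most $2\Lambda I$. Divide $[-2z-4,\,2z+4]$ into cells with lengths between $h_0/4$ and $h_0/3$. Each of those indices falls in each cell with probability at least $ch_0$. By the Chernoff bound and a union bound, every cell holds at least $cmh_0$ coordinates, except with probability $Cme^{-cmh_0/\Lambda}$. This is negligible, since $mh_0/\Lambda=m^{0.03}$.

Now let $t\in W$. If $h_0\le h\le\frac12$, then at least $cmh$ indices have $|y_i-t|\le h$. Each contributes at least $c/h$ to $B(t)$ and at least $c$ to $V(t)$. If $h>\frac12$, then at least $cm$ indices have $|X_i|\le1$, and each contributes at least $c$ to both. This proves Inequality \ref{r3}.

\subsection{Just Above the Threshold} \label{above}
We prove the upper bound in part (c) of the theorem. The first step is to find $r_0>1/\sqrt2$ such that $g_{z_*}(\rho)/\rho^2>0$ on $[-r_0,1]$.

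For $z>0$, Equation \ref{ell} shows that $\ell$ starts at zero, decreases, may increase, and then decreases to $-\infty$. So the set where $\ell>0$ is an interval, possibly empty. The function $y\mapsto g_z(-y)$ strictly decreases on that interval and strictly increases elsewhere.

Let $y_1=1/\sqrt2$ and $z_1^2=\frac12(\sqrt2-1)\ln2$. For $z=z_1$, we have $\ell(y_1)=0$. The critical points of $\ell$ are approximately $0.229$ and $0.628$, with values $-0.016$ and $0.008$. So $y_1$ is the right end of the interval where $\ell>0$, and $|\ell|<0.02$ on $[0,y_1]$. Also,
$$\int_0^{y}\ell=z^2\left(y+\ln(1-y)\right)+y-\tfrac12(1+y)\ln(1+y)+\tfrac12(1-y)\ln(1-y),$$
which is less than $-0.0039$ at $z=z_1$ and $y=y_1$. Since $e^\ell-1\le\ell+\ell^2$ on $[0,y_1]$, we get $g_{z_1}(-y_1)>0.003$. So $g_{z_1}(\rho)/\rho^2>0$ on $[-1,0]$, and continuity gives $z_*<z_1$.

For $z=z_*$, it follows that $\ell(y_1)>0$. So the interval where $\ell>0$ ends at some $y_*>y_1$. Since $g_{z_*}(-y_*)\ge0$, we have $g_{z_*}(-y)>0$ for $0<y<y_*$. Choose any $r_0\in(y_1,y_*)$.

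As $z$ increases to $z_*$, $\beta$ tends to zero. So for $z$ slightly less than $z_*$,
$$g_z\ge0\hbox{ on }[-r_0,1],\qquad g_z\ge\beta\hbox{ on }[2r_0^2-1,1].$$
Given $R$, form a graph with an edge $i\sim j$ when $R_{ij}<-r_0$, and let $d_i$ be the degrees. If $j\ne k$ have a common neighbor, then $R_{jk}\ge2r_0^2-1$, by the triangle inequality for angles. So $g_z(R_{jk})\ge\beta$. Each vertex $j$ with $d_j>0$ has at least $\max_{i\sim j}d_i-1$ such vertices $k$. Also,
$$\sum_{j:\,d_j>0}\ \max_{i\sim j}d_i\ \ge\ \sum_{j:\,d_j>0}\ \sum_{i\sim j}\frac{d_i}{d_j}\ =\sum_{\text{edges }\{i,j\}}\left(\frac{d_i}{d_j}+\frac{d_j}{d_i}\right)\ \ge\ \sum_jd_j.$$
Therefore
$$\sum_{i\ne j}g_z(\Delta_{ij})\ge-\beta\sum_jd_j+\beta\Big(\sum_jd_j-m\Big)=-\beta m.$$

Take a maximizing $\Sigma$, with unit variances, and form $R$. By Inequality \ref{apriori}, $\cE=O(mL^2)$. Since $\sigma\ge0$, Equation \ref{expansion} gives
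$$F(R)-F(I)\le\frac{\phi(z)\beta}2+o(1).$$
Apply Equation \ref{rescale} and divide by $s=\alpha m$ to complete the proof of (c).

\end{document}
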